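# Sharp thresholds on the initial chaos for networks with multi-scale connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Touboul derived a neural field limit for networks of $N$ diffusions in which each neuron is coupled to its $v=o(N)$ nearest neighbors and to a sparse random set of distant ones, starting from independent initial conditions. We study how far independence can be relaxed. The network lives on a cube, $v\ge(\log N)^3$, and the initial conditions keep the right one-neuron laws and do not depend on the long-range links. Call them $k$-chaotic if, given the locations, $k$ randomly chosen neurons are asymptotically independent in total variation. The limit holds when $k\ge c\sqrt{N/v}$, and it can fail for initial conditions that are $k$-chaotic for every $k=o(\sqrt{N/v})$. In particular, chaos in the sense of Kac need not propagate. To obtain $\ell$ asymptotically independent trajectories, where $\ell\to\infty$ more slowly than the inverse of Touboul's error bound, the threshold becomes $k=\ell^{2/3}\sqrt{N/v}$. We give a counterexample below this order in every dimension. We prove sufficiency above it in dimension at most three, for nondegenerate noise and interactions of product form.

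---

**Contents.** 1. Model and chaotic initial conditions. 2. Loss of chaos in a firing-rate network. 3. Propagation of chaos above the thresholds. 4. Discussion.

---

The aim of this paper is to find how much independence a multi-scale network needs at time zero in order to follow its mean-field limit. In the cortical model of Touboul [14], a neuron receives input from a dense *microcircuit*, made of its $v$ nearest neighbors, and from a *macrocircuit* of long-range links, each present with a small probability $\beta$. The tissue thus consists of about $n=N/v$ columns. For independent initial conditions, [14] proves convergence to a non-local McKean–Vlasov equation, with an error in dimension $d$ of order at most

$$\epsilon_N=\big(n^{-1/d}+v^{-1}\big)^{1/2}+(N\beta)^{-1/2}.$$

Neurons that have already interacted are not exactly independent. For classical mean-field systems this is harmless. It suffices that the initial state be chaotic in the sense of Kac [6], meaning that any fixed number of particles are asymptotically independent [13]. The number of particles that can be taken together is called the *size of chaos* [1, 12]. Lacker [8] showed that the optimal entropy bound $O(k^2/N^2)$ on the $k$-particle marginals propagates if it holds initially for all $k$.

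For structured networks, the mean-field theory of Jabin, Poyato and Soler [5] starts from independent particles, as does the local propagation of chaos theorem of Bovier, Ioffe and Müller [2]. It is stressed in [5] that the limit depends jointly on the connections and the initial data. General initial conditions on random graphs are studied in [3, 4]. The closest quantitative work is that of Lacker, Yeung and Zhou [9], who obtain sharp entropy bounds for general interaction matrices. Their hierarchy takes as input the initial entropies of all sets of particles, including sets of neighbors. To our knowledge, the size of chaos that a locally coupled network requires at time zero has not been determined.

We find two thresholds, for the model specified in Section 1.

- **The mean-field limit.** An initial size of chaos $k\ge c\sqrt n$ suffices (Theorem 3). Chaos of every size $k=o(\sqrt n)$ does not (Theorem 1).
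- **Independence of $\ell$ trajectories**, where $\ell\to\infty$ and $\ell\epsilon_N\to0$. No size $k\ll\ell^{2/3}\sqrt n$ suffices (Theorem 2). Every size $k\gg\ell^{2/3}\sqrt n$ suffices if $d\le3$, the noise is nondegenerate and the interaction has product form (Theorem 4).

The condition $\ell\epsilon_N\to0$ is the range in which the estimate of [14], summed over $\ell$ neurons, tends to zero. In that range, and under the hypotheses of Theorem 4, a size of chaos $k$ is reduced in the worst case to $(k^2v/N)^{3/4}$.

The first threshold is the birthday bound, and our first example adapts the random-sign construction used in uniformity testing [11]. The same reasoning would suggest $\sqrt{\ell n}$ for the second threshold. That guess fails because the initial state of a neuron can reveal that its column is synchronized without revealing the direction.

For the matching upper bound, we compare the information in one trajectory with the information in the initial states of two neighbors. We then trade initial states for trajectories step by step. This borrows the independent projection used in [5, 9], the conditional drift and chain rule of [8], and the replacement argument for comparing noisy channels [7]. It needs a hypothesis on one marginal only, with no rate.

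Section 1 introduces the model and the geometry of its columns. Section 2 contains the counterexamples, and Section 3 the matching positive results. Section 4 discusses what remains open.

## 1. Model and chaotic initial conditions

Let $\Gamma=[0,1]^d$, and let $\lambda$ be a probability measure on $\Gamma$ with density bounded above and below by positive constants. The locations $\mathbf r=(r_1,\dots,r_N)$ are i.i.d. with law $\lambda$. The set $\mathcal V(i)$ consists of the $v$ other neurons nearest to neuron $i$. The links $\chi_{ij}$ are i.i.d. Bernoulli variables of parameter $\beta$, independent of $\mathbf r$, and $\mathcal A_N=(\mathbf r,\chi)$ is the configuration. Given $\bar J\in\mathbb R$, $\tau_s\ge0$, $c_0>0$ and a function $J$ on $\Gamma^2$, set

$$\bar J_{ij}=\frac{\bar J}{v}\mathbf 1_{j\in\mathcal V(i)},\qquad J_{ij}=J(r_i,r_j),\qquad \xi_{ij}=\bar J_{ij}+\frac{J_{ij}\chi_{ij}}{N\beta}.$$

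The delays are $\tau(r,r')=\tau_s+|r-r'|/c_0$. We write $\tau_{ij}=\tau(r_i,r_j)$, and $\tau$ for the largest possible delay. The states $X^i_t\in\mathbb R^q$ solve, on a fixed interval $[0,T]$,

$$dX^i_t=\Big(f(r_i,t,X^i_t)+\sum_j\xi_{ij}\,b(X^i_t,X^j_{t-\tau_{ij}})\Big)dt+\sigma(r_i)\,dW^i_t.\tag{1}$$

The $W^i$ are independent Brownian motions, independent of $\mathcal A_N$. The initial condition of $X^i$ is a history $\zeta^i\in\mathcal C=C([-\tau,0],\mathbb R^q)$.

We assume the following throughout. Constants $c,C>0$ never depend on $N$.

- **(H1)** The functions $f,b,J,\sigma$ are Lipschitz, and $b$ is bounded.
- **(H2)** $v\ge(\log N)^3$, $n=N/v\to\infty$ and $N\beta\to\infty$.
- **(H3)** The initial laws $\mu(r)$, $r\in\Gamma$, are those of random histories $\hat\zeta(r)$ such that
$$\mathbb E\|\hat\zeta(r)\|_\infty^2\le C,\quad \mathbb E\|\hat\zeta(r)-\hat\zeta(r')\|_\infty\le C|r-r'|^{1/2},\quad \mathbb E|\hat\zeta_t(r)-\hat\zeta_s(r)|\le C|t-s|^{1/2}.$$

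The mean-field equation at location $r$, with initial law $\mu(r)$, is

$$d\bar X_t=(f+\bar b)(r,t,\bar X_t)\,dt+\sigma(r)\,dW_t,\tag{2}$$

$$\bar b(r,t,x)=\bar J\!\int b(x,y)\,m_{t-\tau_s}(r,dy)+\int_\Gamma J(r,r')\!\int b(x,y)\,m_{t-\tau(r,r')}(r',dy)\,\lambda(dr').$$

Here $m(r)$ is the law of the solution on $[-\tau,T]$, and $m_t(r)$ is its marginal at time $t$. We use one result of [14], its Theorem 1: this equation has a unique solution, which satisfies, in the Wasserstein distance,

$$\mathcal W_1\big(m_t(r),m_s(r')\big)\le C\big(|r-r'|^{1/2}+|t-s|^{1/2}\big).\tag{3}$$

From now on $\bar b$ is frozen, so that (2) is an ordinary Lipschitz SDE. Let $Q_i^x$ be the law of its solution at $r_i$ with history $x$. With $\mu_i=\mu(r_i)$ and $m_i=m(r_i)$, we have $m_i=\int Q_i^x\,\mu_i(dx)$. Brackets denote averages over neurons: $\langle x_i\rangle=N^{-1}\sum_ix_i$.

**Definition.** Initial conditions are *admissible* if the family $(r_i,\zeta^i)_{i\le N}$ is exchangeable and independent of $(\chi,W)$, and $\mathrm{Law}(\zeta^i\mid\mathbf r)=\mu_i$. With total variation normalized to lie in $[0,1]$, put

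$$\eta_0(k)=\mathbb E\big\|\mathrm{Law}(\zeta^1,\dots,\zeta^k\mid\mathbf r)-\mu_1\otimes\dots\otimes\mu_k\big\|_{TV},$$

$$\eta_T(\ell)=\mathbb E\big\|\mathrm{Law}(X^1,\dots,X^\ell\mid\mathcal A_N)-m_1\otimes\dots\otimes m_\ell\big\|_{TV}.$$

For a sequence $k=k(N)$, the initial conditions are *$k$-chaotic* if $\eta_0(k)\to0$.

The setting of [14] is $\eta_0(N)=0$. The function $\eta_0$ is nondecreasing. By exchangeability, $\eta_0(k)=\mathbb E\,\eta_0(k,\mathbf r)$, where $\eta_0(k,\mathbf r)$ is the conditional distance averaged over all sets of $k$ neurons.

We also use the Hellinger distance, given by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It decreases under Markov kernels and satisfies $h^2/2\le\|P-Q\|_{TV}\le h$. Its square is subadditive on products and is at most the relative entropy. Expanding $dP-dQ$ in powers of $\sqrt{dP}-\sqrt{dQ}$ gives

$$|P(g)-Q(g)|\le2h\,\|g\|_{L^2(Q)}+h^2\|g\|_\infty.\tag{4}$$

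We now describe the geometry. For a large constant $A$, divide $\Gamma$ into cubes of side $\rho=1/\lceil An^{1/d}\rceil$, called *columns*. Their dyadic subcubes of side $2^{-p}\rho$ form *generation $p$*. Let $p_*$ be the largest integer with $2^{p_*d}\le v^{3/5}$. We call $\mathbf r$ *regular* if the pairwise distances are distinct and every cube $K$ of generation at most $p_*$ contains between $N\lambda(K)/2$ and $2N\lambda(K)$ neurons.

**Proposition 1.** *The locations are regular with probability $1-O(N^{-2})$. There are constants $A,R$ such that, for large $N$ and regular $\mathbf r$:*

1. *each cube of generation $p\le p_*$ contains between $cv2^{-pd}$ and $Cv2^{-pd}$ neurons;*
2. *$\mathcal V(i)\cup\{i\}$ contains all neurons of the column of $i$, and lies within distance $R\rho$ of $r_i$.*

*Proof.* There are at most $CN$ cubes to consider. Each has $N\lambda(K)\ge cv^{2/5}\ge c(\log N)^{6/5}$, so Chernoff's bound gives the probability estimate. Item 1 follows from the definition.

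The ball of radius $\sqrt d\,\rho$ about $r_i$ contains the column of $i$, and meets a number of columns bounded in terms of $d$. It therefore contains at most $v$ neurons if $A$ is large. With $A$ fixed, the ball of radius $R\rho$ contains at least $cR^d$ whole columns, hence more than $v$ neurons, if $R$ is large. ∎

Irregular locations contribute negligibly to all the expectations below, and we discard them. Let $\mathcal N(i)$ be the set of neurons whose column is within distance $R\rho$ of the column of $i$. Then $\mathcal V(i)\subset\mathcal N(i)$ and $|\mathcal N(i)|\le Cv$, and the relation $j\in\mathcal N(i)$ is symmetric. Write $j\sim l$ if some $\mathcal N(i)$ contains both $j$ and $l$. Each neuron is related by $\sim$ to at most $Cv$ neurons.

## 2. Loss of chaos in a firing-rate network

Both counterexamples use the same network, in any dimension and with any Lipschitz $J$:

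$$q=1,\quad f(r,t,x)=-x,\quad\sigma=1,\quad b(x,y)=\tanh y,\quad\bar J>0,\quad\tau_s>0.\tag{5}$$

We take for $\mu(r)$ the law of a constant history whose value is centered Gaussian with variance $1/2$, and we identify such a history with its value. By symmetry $\bar b=0$. The mean-field solution on $[0,T]$ is therefore the stationary Ornstein–Uhlenbeck process.

Fix $0<t\le\min(T,\tau_s)$. Up to that time the inputs involve only the histories, so

$$X^i_t=e^{-t}\zeta^i+(1-e^{-t})\big(I^{\rm loc}_i+I^{\rm far}_i\big)+O_i,\tag{6}$$

$$I_i^{\rm loc}=\frac{\bar J}{v}\sum_{j\in\mathcal V(i)}\tanh\zeta^j,\qquad I_i^{\rm far}=\frac1{N\beta}\sum_jJ_{ij}\chi_{ij}\tanh\zeta^j.$$

The $O_i$ are i.i.d. centered Gaussians of variance $\varsigma^2=(1-e^{-2t})/2$, independent of $(\mathcal A_N,\zeta)$.

In both examples, reversing all signs in one column preserves the law of $\zeta$ given $\mathbf r$. Terms from different columns are then orthogonal, and

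$$\mathbb E\,(I_i^{\rm far})^2\le C\big((N\beta)^{-1}+n^{-1}\big).\tag{7}$$

### 2.1 Synchronized columns

**Theorem 1.** *The network (5) has admissible initial conditions with $\eta_0(k)\le Ck^2/n$ for all $k$, and with the following property. For $0<t\le\min(T,\tau_s)$, the laws of $(X^1_t,X^2_t)$ are tight, and none of their limit points is a product measure or has the marginals of the mean-field solution.*

*Proof.* Draw the moduli $|\zeta^i|$ independently with the required law, and toss one fair coin. On tails, give the neurons independent uniform signs. On heads, give each column an independent uniform sign, shared by all its neurons. These initial conditions are admissible. Neurons in distinct columns are exactly independent given $\mathbf r$. Hence $\eta_0(k)$ is at most the probability that two of $k$ neurons share a column, which is $O(k^2/n)$.

By (7), dropping $I^{\rm far}_i$ from (6) does not change the limit points. The resulting variables $\tilde X^i$ have moments of every order bounded in $N$. Put $Z_i=(\tilde X^i)^2-1/2$.

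Given $\mathbf r$ and tails, $Z_i$ has mean $O(1/v)$. Given $\mathbf r$ and heads, all products $\zeta^i\tanh\zeta^j$ and $\tanh\zeta^j\tanh\zeta^l$ have nonnegative means. The latter have mean at least $c$ when $j,l$ lie in the column of $i$. By Proposition 1, $Z_i$ then has mean at least $c$.

It follows that $\liminf\mathbb EZ_1>0$ and $\liminf\mathrm{Var}\langle Z_i\rangle>0$. Exchangeability gives $\mathrm{Var}\langle Z_i\rangle=\mathrm{Cov}(Z_1,Z_2)+O(1/N)$. Under any limit point, the two coordinates therefore have second moments greater than $1/2$ and positively correlated squares. ∎

### 2.2 Rare columns with marked neurons

We now make the synchronized columns rare, and mark a few of their neurons. A mark shows that the column is synchronized, but says nothing about its sign. To check it at time zero one needs a second mark, or two further neurons of the same column. The trajectory of the marked neuron provides that check on its own.

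**Theorem 2.** *Let $\ell\to\infty$, $\ell\epsilon_N\to0$ and $1\le k=o(\ell^{2/3}\sqrt n)$. The network (5) has admissible initial conditions with $\eta_0(k)\to0$ and $\eta_T(\ell)\to1$.*

*Proof.* The assumptions imply $\ell=o(\sqrt n)$, $\ell=o(N\beta)$ and $k=o(n)$. Write $k=\delta\,\ell^{2/3}\sqrt n$, and set

$$M=\min(1/\delta,\sqrt\ell)\to\infty,\qquad p=(M/\ell)^{1/3}\to0.$$

Let $\mathcal I$ be the symmetric interval of mass $p^3$ under the initial Gaussian law.

*Construction.* Each column is independently *active* with probability $p^2$, and carries an independent uniform sign. Given these choices, each neuron independently receives a symbol in $\{*,+,-\}$:

- in an inactive column, it receives a uniform sign;
- in an active column, it receives $*$ with probability $p$, and the sign of the column otherwise.

Given the symbols, draw the $\zeta^i$ independently from the Gaussian law, conditioned on $\mathcal I$, on the positive part of $\mathcal I^c$, or on its negative part, respectively. Each symbol has law $\big(p^3,\frac{1-p^3}2,\frac{1-p^3}2\big)$, so the initial conditions are admissible.

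*Initial chaos.* We bound the squared Hellinger distance between the law of the symbols of $j$ neurons in one column and the product of its marginals. For $j=1$ it is zero. For $j=2$ the contributions are:

| Word | Actual probability | Product probability | Contribution |
|---|---|---|---|
| $(*,*)$ | $p^4$ | $p^6$ | $O(p^4)$ |
| $(*,\pm)$ or $(\pm,*)$ | $p^3(1-p)/2$ | $p^3(1-p^3)/2$ | $O(p^5)$ |
| two signs | $1/4+O(p^2)$ | $1/4+O(p^3)$ | $O(p^4)$ |

For $j\ge3$, words containing $*$ have total mass at most $jp^3$ under either law. Any other word has actual probability at least $2^{-j-1}$, and its two probabilities differ by at most $2p^2$. The squared distance is thus at most $C4^jp^3$.

The expected number of columns containing exactly $j$ of the first $k$ neurons is at most $Cn(Ck/n)^j$. Columns are independent given $\mathbf r$, so subadditivity yields

$$\eta_0(k)^2\le C\,\frac{p^4k^2}{n}+C\,\frac{p^3k^3}{n^2}=C\delta^2M^{4/3}+C\delta^3M\frac{\ell}{\sqrt n}\longrightarrow0.$$

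*The trajectories.* Consider the statistic

$$Z=\sum_{i\le\ell}\mathbf 1_{X^i_0\in\mathcal I}\Big((X^i_t-e^{-t}X^i_0)^2-\varsigma^2\Big).$$

Under $m_1\otimes\dots\otimes m_\ell$ it is centered, with variance at most $C\ell p^3=CM$.

In the network, condition on $(\mathcal A_N,\zeta)$. The terms $I_i^{\rm far}$ are then deterministic shifts of the Gaussians $O_i$. By (7), dropping them changes the law of $Z$ by at most $C(\ell/(N\beta)+\ell/n)^{1/2}=o(1)$ in total variation, so we drop them.

With probability $1-O(\ell^2/n)$, the sets $\mathcal N(1),\dots,\mathcal N(\ell)$ are disjoint. Given such locations, the summands of $Z$ are independent and have second moments at most $Cp^3$. Their means are

$$p^3(1-e^{-t})^2\;\mathbb E\big[(I_i^{\rm loc})^2\,\big|\,\mathbf r,\ i\text{ has symbol }*\big]\ge cp^3.$$

Indeed, all pair correlations in $I_i^{\rm loc}$ are nonnegative under this conditioning. The column of $i$ is active, so any two of its other neurons contribute at least $c/v^2$, and there are at least $cv^2$ such pairs.

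By Chebyshev's inequality, the event $\{Z\ge cM/2\}$ has probability tending to one in the network and to zero under the product law. ∎

## 3. Propagation of chaos above the thresholds

We now show that the orders of magnitude in these examples cannot be improved.

### 3.1 Coupling and the mean-field limit

**Lemma 1.** *Let $Y^i$ have history $\zeta^i$ and solve $dY^i_t=(f(r_i,t,Y^i_t)+D^i_t)\,dt+\sigma(r_i)\,dW^i_t$, with $D^i$ adapted and $|D^i_t|\le C$. Put*

$$\delta^i_t=\sum_j\xi_{ij}b(Y^i_t,Y^j_{t-\tau_{ij}})-D^i_t,\qquad e_i(t)=\sup_{s\le t}|X^i_s-Y^i_s|.$$

*Then*

$$\mathbb E\Big\langle e_i(T)+\sum_j|\xi_{ij}|\,(e_j(T)\wedge1)\Big\rangle\le\frac C{\sqrt{N\beta}}+C\int_0^T\mathbb E\langle|\delta^i_t|\rangle\,dt.$$

*Proof.* Let

$$\omega_i=\Big|\frac1{N\beta}\sum_j\chi_{ij}-1\Big|+\Big|\frac1{N\beta}\sum_j\chi_{ji}-1\Big|,\qquad\text{so that}\quad\mathbb E\,\omega_i^2\le\frac4{N\beta}.$$

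By Proposition 1, $\sum_j(|\xi_{ij}|+|\xi_{ji}|)\le C(1+\omega_i)$. Hence

$$\Big\langle\sum_j|\xi_{ij}|(e_i\wedge1+e_j\wedge1)\Big\rangle\le C\langle e_i+\omega_i\rangle.$$

Since $b$ is bounded and Lipschitz, subtracting the equations gives $\langle e_i(t)\rangle\le C\int_0^t\langle e_i(s)+\omega_i+|\delta^i_s|\rangle\,ds$. Gronwall's lemma and the last display give the result. ∎

Let $\bar X^i$ solve (2) at $r_i$, with history $\zeta^i$ and noise $W^i$.

**Theorem 3.** *Suppose the initial conditions are admissible and $k$-chaotic, with $\liminf k/\sqrt n>0$. Then $\mathbb E\sup_{t\le T}|X^1_t-\bar X^1_t|\to0$. For every fixed $\ell$, the bounded-Lipschitz distance between $\mathrm{Law}(X^1,\dots,X^\ell\mid\mathcal A_N)$ and $m_1\otimes\dots\otimes m_\ell$ tends to zero in mean.*

*Proof.* We may decrease $k$ so that $k\asymp\sqrt n$. For $j\ne l$, let $\theta_{jl}$ be the total variation distance between $\mathrm{Law}(\zeta^j,\zeta^l\mid\mathbf r)$ and $\mu_j\otimes\mu_l$. We first prove that

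$$\Theta:=\frac1{Nv}\sum_{j\sim l,\ j\neq l}\theta_{jl}+\frac1{N^2}\sum_{j\ne l}\theta_{jl}\longrightarrow0\quad\text{in mean}.\tag{8}$$

The second term has mean at most $\eta_0(2)$. For the first, fix $\delta>0$ and join $j\ne l$ by an edge when $j\sim l$ and $\theta_{jl}>\delta$. This graph has degrees at most $Cv$. If it has at least $\delta Nv$ edges, the number $Z$ of edges inside a uniform set of $k$ neurons satisfies

$$EZ\ge c\delta,\qquad EZ^2\le C\big(k^2/n+k^3/n^2+k^4/n^2\big)\le C.$$

Then $Z>0$ with probability at least $c\delta^2$, so $\eta_0(k,\mathbf r)\ge c\delta^3$. Such locations have vanishing probability. For the other locations, the first term of $\Theta$ is at most $C\delta$. This proves (8).

Fix $t$ and put $\Phi_i(x)=\sum_j\xi_{ij}b(x,\bar X^j_{t-\tau_{ij}})-\bar b(r_i,t,x)$. Given $\mathbf r$, the $\bar X^j$ have laws $m_j$ and are independent of $\chi$. The law of $(\bar X^j,\bar X^l)$ is within $\theta_{jl}$ of $m_j\otimes m_l$. Thus, for fixed $x$,

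$$\big\langle\mathrm{Var}(\Phi_i(x)\mid\mathbf r)\big\rangle\le C\big(v^{-1}+(N\beta)^{-1}+\Theta\big).$$

The conditional mean of $\Phi_i(x)$ has a local part, which is $O(\sqrt\rho)$ by (3). Its long-range part is the error of an empirical average over the i.i.d. locations, and is $O(N^{-1/2})$ in $L^1$. Hence $\mathbb E\langle|\Phi_i(x)|\rangle\to0$.

The function $\Phi_i$ is bounded and Lipschitz, with constants $C(1+\omega_i)$. If $\mathcal X$ is a finite $\delta$-net of the ball of radius $1/\delta$, then

$$|\Phi_i(\bar X^i_t)|\le\sum_{x\in\mathcal X}|\Phi_i(x)|+C(1+\omega_i)\big(\delta+\mathbf 1_{|\bar X^i_t|>1/\delta}\big).$$

The variables $\bar X^i_t$ have bounded second moments, so $\mathbb E\langle|\Phi_i(\bar X^i_t)|\rangle\to0$. Lemma 1 with $Y=\bar X$, dominated convergence and exchangeability give the first claim. The second follows, because the conditional law of $(\bar X^1,\dots,\bar X^\ell)$ is on average within $\eta_0(\ell)$ of the product. ∎

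### 3.2 A conditionally independent network

For the rest of Section 3 we add one assumption, which the network (5) satisfies when $d\le3$.

- **(H4)** $d\le3$, each $\sigma(r)$ is an invertible square matrix, and $b(x,y)=\alpha(x)S(y)$ with $\alpha:\mathbb R^q\to\mathbb R^{q\times q'}$ and $S:\mathbb R^q\to\mathbb R^{q'}$ bounded and Lipschitz.

For a path $x$, write $S_t(x)=S(x_t)$. For a family $y=(y_j(t))$, put

$$(\mathcal Ly)_i(t)=\sum_j\bar J_{ij}\,y_j(t-\tau_s)+\frac1N\sum_jJ_{ij}\,y_j(t-\tau_{ij}).$$

Given $\mathbf r$ and deterministic histories $z\in\mathcal C^N$, consider the system

$$dY^i_t=\big((f+\bar b)(r_i,t,Y^i_t)+\alpha(Y^i_t)u_i(t)\big)dt+\sigma(r_i)\,dW^i_t,\tag{9}$$

$$u=\mathcal Ly,\qquad y_j(t)=\nu_j^z(S_t)-m_j(S_t),$$

where $Y^i$ has history $z_i$ and law $\nu_i^z$. This is a Lipschitz McKean–Vlasov system with delays. Picard iteration gives a unique solution, measurable in $(\mathbf r,z)$. For fixed $(\mathbf r,z)$, the field $u$ is deterministic and bounded by $C$, and the $Y^i$ are independent.

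**Lemma 2.** *For admissible initial conditions and $z=\zeta$,*

$$\mathbb E\big\|\mathrm{Law}(X^1,\dots,X^\ell\mid\mathcal A_N)-\mathrm{Law}(Y^1,\dots,Y^\ell\mid\mathbf r)\big\|_{TV}\le C\sqrt{\ell\epsilon_N}.$$

*Proof.* Write $\bar b(r_i,t,x)=\alpha(x)\bar I_i(t)$, where $\bar I_i$ is given by the formula for $\bar b$ with $S(y)$ in place of $b(x,y)$. Set

$$\Delta_i(t;Y)=\sum_j\xi_{ij}S(Y^j_{t-\tau_{ij}})-\bar I_i(t)-u_i(t).$$

We estimate this in $L^1$ by three successive replacements.

1. Replace $\tau_{ij}$ by $\tau_s$ in the microcircuit. This costs $C\sqrt\rho$, since (H1) and (H3) give $\mathbb E[|Y^j_t-Y^j_s|\mid\mathbf r]\le C|t-s|^{1/2}$.
2. Replace the local and long-range sums by their means given $(\mathbf r,\zeta)$. Each has conditionally independent terms, so this costs $Cv^{-1/2}+C(N\beta)^{-1/2}$.
3. By the definition of $u$, what remains is
$$\sum_j\bar J_{ij}m_j(S_{t-\tau_s})+\frac1N\sum_jJ_{ij}m_j(S_{t-\tau_{ij}})-\bar I_i(t).$$
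Replacing it by zero costs $C\sqrt\rho+CN^{-1/2}$, by (3) and the independence of the locations.

Thus $\mathbb E|\Delta_i(t;Y)|\le C\epsilon_N$. Lemma 1 and exchangeability give the same bound for $\Delta_i(t;X)$, defined with the same $\bar I_i$ and $u_i$. Since $|\Delta_i|\le C(1+\omega_i)$, we have $|\Delta_i|^2\le C|\Delta_i|+C\omega_i^2$. Hence $\mathbb E|\Delta_i(t;X)|^2\le C\epsilon_N$.

Condition on $(\mathcal A_N,\zeta)$. In (1), replace the interaction term of each neuron $i\le\ell$ by $\alpha(X^i_t)(\bar I_i+u_i)(t)$. These neurons then solve (9). By Girsanov's theorem, the relative entropy of the original system with respect to the modified one is at most

$$C\sum_{i\le\ell}\int_0^T\mathbb E\big[|\Delta_i(t;X)|^2\,\big|\,\mathcal A_N,\zeta\big]dt.$$

Apply Pinsker's inequality, then average over $\zeta$ and $\mathcal A_N$. ∎

### 3.3 One trajectory against two neighbors

Fix regular locations, and let $\pi$ be an **arbitrary** probability measure on $\mathcal C^N$. It will later be a posterior law. Let $h_i$, $h_{ij}$ and $h_{ijl}$ be the Hellinger distances between the laws under $\pi$ of $z_i$, $(z_i,z_j)$ and $(z_i,z_j,z_l)$, and the corresponding products of the $\mu$'s. Repeated indices are allowed. Define

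$$H^2=\frac1v+\frac1{Nv}\sum_{i\sim j}h_{ij}^2+\frac1{N^3}\sum_{i,j,l}h_{ijl}^2,\qquad\bar\nu_i=\int\nu_i^z\,\pi(dz).$$

Note that $H\le C$. The next inequality is the source of the exponent $2/3$.

**Proposition 2.** *Under (H4), $\ \langle h^2(\bar\nu_i,m_i)\rangle\le CH^{3/2}$, with $C$ independent of $\pi$ and of the regular locations.*

*Proof.* Write $E$ for expectation under $\pi$, and $\|x\|_2=\langle|x_i|^2\rangle^{1/2}$. For a random field $x$, put

$$[x]_a=\big\|(E|x_i|^a)_i\big\|_2^{1/a}.$$

This is the normalized $\ell^{2a}(L^a)$ norm. Set

$$\kappa_{ij}=\frac{\mathbf 1_{j\in\mathcal N(i)}}v+\frac1N,\qquad H_i^2=\frac1v+\frac1{v^2}\sum_{j,l\in\mathcal N(i)}h_{jl}^2.$$

The matrix $\kappa$ is symmetric with bounded row sums, so it is bounded for all these norms. Counting pairs gives $\langle H_i^2\rangle\le CH^2$ and $\langle\sum_j\kappa_{ij}h_{ij}^2\rangle\le CH^2$.

**Step 1: size of the field.** Let $\phi_j(t)=Q_j^{z_j}(S_t)-m_j(S_t)$. This is a bounded function of $z_j$ alone, centered under $\mu_j$. Coupling (9) and (2) with the same noise gives

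$$|y_j(s)-\phi_j(s)|\le C\int_0^t|u_j(s')|\,ds'\qquad(-\tau\le s\le t,\ t\ge0).\tag{10}$$

Put $\bar u_j=(\int_0^T|u_j|^2dt)^{1/2}$. By Girsanov's theorem, the density of $\nu_j^z$ with respect to $Q_j^{z_j}$ has variance at most $e^{C\bar u_j^2}-1\le C\bar u_j^2$. For every bounded path functional $w$, therefore,

$$|\nu_j^z(w)-Q_j^{z_j}(w)|\le C\,\bar u_j\,\big(Q_j^{z_j}|w|^2\big)^{1/2}.\tag{11}$$

Write $\mathcal L\phi=u^{\rm loc}+u^{\rm far}$, according to the two sums in $\mathcal L$. At any two times, $|E\,\phi_j\cdot\phi_l|\le Ch_{jl}$. Hence $E|u_i^{\rm loc}(t)|^2\le CH_i$ and $E|u_i^{\rm far}(t)|^2\le CH$. By (10),

$$|u_i(t)|\le|u_i^{\rm loc}(t)|+|u_i^{\rm far}(t)|+C\sum_j\kappa_{ij}\int_0^t|u_j(s)|\,ds.\tag{12}$$

Gronwall's lemma in the norm $[\cdot]_2$, together with the boundedness of $u$, gives

$$[u(t)]_2^2+[\bar u]_2^2+[u(t)]_{8/3}^{8/3}\le CH.\tag{13}$$

**Step 2: a majorant that is constant on columns.** With the constant of (12), set

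$$U_i(t)=\max_{i'\text{ in the column of }i}|u_{i'}^{\rm loc}(t)|+C\sum_j\kappa_{ij}\int_0^t|u_j(s)|\,ds.$$

This field is bounded and constant on columns, and $|u_i|\le U_i+|u_i^{\rm far}|$. We claim that

$$[U(t)]_{8/3}^{8/3}\le CH.\tag{14}$$

By (13), only the maximum needs an estimate. For a cube $K$ of generation $p\le p_*$, let $s_K=v^{-1}\sum_{r_j\in K}\phi_j(t-\tau_s)$, so that $|s_K|\le C2^{-pd}$. Let $\Sigma_p$ be the sum of $|s_K|^2$ over the cubes of generation $p$ in the columns forming $\mathcal N(i)$. Its expansion involves at most $Cv^22^{-pd}$ pairs of neurons. By Cauchy–Schwarz,

$$E\Sigma_p\le C2^{-pd/2}H_i.$$

For $i'$ in the column of $i$, the set $\mathcal V(i')\cup\{i'\}$ consists of the neurons in a ball of radius at most $R\rho$. Its boundary meets at most $C2^{p(d-1)}$ cubes of generation $p$. Take the maximal cubes of generations $0,\dots,p_*$ contained in the ball. At most $C2^{p(d-1)}$ of them have generation $p$, since for $p\ge1$ their parents meet the boundary. The remaining neurons of the ball lie in cubes of generation $p_*$ meeting the boundary, and number at most $Cv2^{-p_*}\le Cv^{4/5}$. It follows that

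$$\max_{i'}|u_{i'}^{\rm loc}(t)|\le C\sum_{p\le p_*}Z_p+Cv^{-1/5},\qquad Z_p=\min\big(2^{p(d-1)/2}\Sigma_p^{1/2},\ 2^{-p}\big).$$

Now

$$EZ_p^{8/3}\le2^{-2p/3}\,2^{p(d-1)}E\Sigma_p\le C\,2^{p(d/2-5/3)}H_i,$$

which decays geometrically because $d\le3$. Also $(v^{-1/5})^{8/3}\le v^{-1/2}\le H_i$. By Minkowski's inequality, the moment of order $8/3$ of the maximum is at most $CH_i$. This proves (14).

Jensen's inequality and the boundedness of $U$ then give

$$\big\|(EU_i(t)^2)_i\big\|_2\le CH^{3/4},\qquad[U(t)^2]_2^2\le CH.\tag{15}$$

**Step 3: correlation between a neuron and its field.** Let $g_i=g_i(z_i)$ be functions bounded by $C$. Put $\gamma_i=\|g_i\|_{L^2(\mu_i)}$ and $\gamma=\langle\gamma_i^2\rangle^{1/2}$.

*(a) Suppose that each $g_i$ is $\mu_i$-centered. Let $A_i=\sum_{j\in\mathcal N(i)}c_{ij}g_j$, with deterministic $|c_{ij}|\le C/v$. If $[x]_2^2\le CH$, then*

$$\langle E|A_i||x_i|\rangle\le C(H\gamma+H^{3/2}).$$

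By (4), $|E\,g_j\cdot g_l|\le C(h_{jl}\gamma_j\gamma_l+h_{jl}^2)$. Hence $E|A_i|^2\le C(H_i\tilde\gamma_i^2+H_i^2)$, where $\tilde\gamma_i^2=v^{-1}\sum_{j\in\mathcal N(i)}\gamma_j^2$ satisfies $\|\tilde\gamma\|_2\le C\gamma$. Cauchy–Schwarz under $\pi$ and Hölder's inequality over $i$ bound the left side by

$$C\big\langle(H_i^{1/2}\tilde\gamma_i+H_i)(E|x_i|^2)^{1/2}\big\rangle\le C(H^{1/2}\gamma+H)\,[x]_2.$$

*(b) If each $g_i$ is $\mathbb R^{q'}$-valued and $\mu_i$-centered, then*

$$|\langle E\,g_i\cdot u_i(t)\rangle|\le C(H\gamma+H^{3/2}).$$

Split $u=\mathcal L\phi+\mathcal L(y-\phi)$. By (4), $|E\,g_i\cdot\phi_j|\le C(h_{ij}\gamma_i+h_{ij}^2)$, so $\mathcal L\phi$ contributes at most $C(H\gamma+H^2)$.

For the local part of $\mathcal L(y-\phi)$, exchange the sums over $i$ and $j$. Then use (10), and (a) with $A_j=\sum_i\bar J_{ij}g_i$ and $x=\bar u$.

The long-range part contributes $\langle E(\nu_j^z-Q_j^{z_j})(\Psi_j)\rangle$, where

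$$\Psi_j=\frac1N\sum_iJ_{ij}\,g_i(z_i)\cdot S_{t-\tau_{ij}}.$$

The quantity $Q_j^{z_j}(\Psi_j^2)$ is an average over $i,l$ of functions of $(z_i,z_l,z_j)$. Each is bounded by $C|g_i||g_l|$ and is centered under $\mu_i\otimes\mu_l\otimes\mu_j$. Thus (4) gives $\langle EQ_j^{z_j}(\Psi_j^2)\rangle\le C(H\gamma^2+H^2)$. By (11), (13) and Cauchy–Schwarz, the contribution is at most $CH^{1/2}(H\gamma^2+H^2)^{1/2}$. This proves (b).

*(c) If each $g_i$ is real and nonnegative, then*

$$\langle E\,g_i|u_i(t)|^2\rangle\le C(H^{3/4}\gamma+H^{3/2}).$$

Use $|u_i|^2\le2U_i^2+2|u_i^{\rm far}|^2$. By (4), $|E\,g_i\,\phi_j\cdot\phi_l|\le C(h_{ijl}\gamma_i+h_{ijl}^2)$, so the term in $u^{\rm far}$ contributes at most $C(H\gamma+H^2)$.

Let $A_i$ be the average of $g_j-\mu_j(g_j)$ over the column of $i$. Since $U$ is constant on columns,

$$\langle E\,g_iU_i^2\rangle=\langle\mu_i(g_i)\,EU_i^2\rangle+\langle E\,A_iU_i^2\rangle.$$

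By (15), the first term is at most $CH^{3/4}\gamma$, and (a) applies to the second with $x=U^2$. This proves (c).

**Step 4: filtering.** Draw $z$ from $\pi$, and then $Y^i$ from $\nu_i^z$, so that $Y^i$ has law $\bar\nu_i$. Let $w_i(t)$ be a bounded, progressively measurable version of the conditional expectation of $u_i(t)$ given $(Y^i_s)_{-\tau\le s\le t}$. We view it as a path functional. Set

$$D(t)=\big\langle\bar\nu_i(|w_i(t)|^2)\big\rangle,\qquad e(t)=\big\langle h^2(\bar\nu_i|_t,m_i|_t)\big\rangle,$$

where $|_t$ denotes restriction to $[-\tau,t]$.

By the innovation theorem [10, Chapter 7], $Y^i$ solves (9) with $w_i$ in place of $u_i$, for a Brownian motion of its own filtration. Girsanov's theorem then bounds the relative entropy of $\bar\nu_i|_t$ with respect to $\int Q_i^{z_i}|_t\,\pi(dz)$ by $C\int_0^t\bar\nu_i(|w_i(s)|^2)\,ds$. The latter measure is within Hellinger distance $h_i$ of $m_i|_t$. Hence

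$$e(t)\le CH^2+C\int_0^tD(s)\,ds.\tag{16}$$

Fix $t$ and write $w_i=w_i(t)$. Take $g_i=(Q_i^{z_i}|w_i|^2)^{1/2}$. Then $\gamma_i^2=m_i(|w_i|^2)$, and the triangle inequality for $w_i\sqrt{dm_i|_t}$ gives

$$\gamma^2\le2D(t)+Ce(t).\tag{17}$$

By the definition of $w_i$, we have $D(t)=\langle E\,u_i(t)\cdot\nu_i^z(w_i)\rangle$. Decompose

$$\nu_i^z(w_i)=m_i(w_i)+\big(Q_i^{z_i}-m_i\big)(w_i)+\big(\nu_i^z-Q_i^{z_i}\big)(w_i).$$

- The first term contributes at most $C\gamma\sqrt{e(t)}$, because $|Eu_i(t)|\le C\sum_j\kappa_{ij}\,h(\bar\nu_j|_t,m_j|_t)$.
- The second is a centered function of $z_i$ with $L^2(\mu_i)$ norm at most $\gamma_i$, so (b) applies.
- By (11), the third contributes at most $C\langle E\,g_i(|u_i(t)|^2+\bar u_i^2)\rangle$, so (c) applies.

Altogether,

$$D(t)\le C\gamma\big(\sqrt{e(t)}+H^{3/4}\big)+CH^{3/2}\le\tfrac14\gamma^2+C\big(e(t)+H^{3/2}\big).$$

By (17), $D(t)\le C(e(t)+H^{3/2})$. Inserting this in (16) and applying Gronwall's lemma gives $e(T)\le CH^{3/2}$. ∎

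### 3.4 The sharp size of chaos

We can now prove the converse of Theorem 2.

**Theorem 4.** *Assume (H1)–(H4), and let $\ell\ge1$ satisfy $\ell\epsilon_N\to0$. If the initial conditions are admissible and $k$-chaotic, with $k/(\ell^{2/3}\sqrt n)\to\infty$, then $\eta_T(\ell)\to0$.*

*Proof.* We have $\ell=o(\sqrt n)$ and $\ell=o(\sqrt v)$. Thus $\ell^{2/3}\sqrt n$ is both $o(n^{5/6})$ and $o(\sqrt N)$. Decreasing $k$ while keeping the hypothesis, we may assume for large $N$ that

$$6\ell\le k\le n^{6/7},\qquad k^2/N\to0.$$

**Step 1: mixed observations.** Fix regular $\mathbf r$, and draw $z$ from $\mathrm{Law}(\zeta\mid\mathbf r)$. Given lists $(j_1,\dots,j_a)$ and $(i_1,\dots,i_s)$, we observe:

- $a$ paths, conditionally independent given $z$, with laws $\nu_{j_1}^z,\dots,\nu_{j_a}^z$;
- the $s$ histories $z_{i_1},\dots,z_{i_s}$.

Let $\mathsf P$ be the law of this observation, and $\mathsf Q$ the corresponding product of the $m_j$ and $\mu_i$. The quantity $G=h^2(\mathsf P,\mathsf Q)\le2$ is symmetric in each list, and cannot decrease when a list is extended. Let $F(a,s)$ be its mean when all indices are i.i.d. uniform. Allowing for repeated indices,

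$$F(0,k)\le2\eta_0(k,\mathbf r)+k^2/N.\tag{18}$$

We want to bound $F(\ell,0)$.

Suppose we append further observations, with conditional law $\mathsf P'(\cdot\mid o)$ given the earlier ones $o$, and with reference law $\mathsf Q'$. Since $h^2(\mathsf P,\mathsf Q)=2-2\int\sqrt{d\mathsf P\,d\mathsf Q}$, the increase of $G$ is exactly

$$\int h^2\big(\mathsf P'(\cdot\mid o),\mathsf Q'\big)\,\sqrt{d\mathsf P\,d\mathsf Q}\,(o).\tag{19}$$

Let $\mathsf A$ be the measure on lists and observations obtained by averaging $\sqrt{d\mathsf P\,d\mathsf Q}$ over the lists. Its mass is at most one. Apply Proposition 2 with $\pi$ the posterior law of $z$ given $o$. For every $\theta>0$ we have $H^{3/2}\le\theta H^2+\theta^{-3}$, so

$$F(a+1,s)-F(a,s)\le C\theta\int H^2\,d\mathsf A+C\theta^{-3}.\tag{20}$$

**Step 2: neighbors already occur in the sample.** Let $k/2\le s\le k$. Let $I_1,I_2,\dots$ be the uniform indices of the histories, and $G_s$ the value of $G$ when the first $s$ are used. In this step $E$ denotes expectation over all indices. By (19) and the definition of $H$,

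$$\int H^2d\mathsf A\le\frac1v+nE\big[\mathbf 1_{I_{s+1}\sim I_{s+2}}(G_{s+2}-G_s)\big]+E[G_{s+3}-G_s].$$

Given the earlier indices, $I_{s+2}\sim I_{s+1}$ has probability at most $C/n$. Hence

$$nE\big[\mathbf 1_{I_{s+1}\sim I_{s+2}}(G_{s+1}-G_s)\big]\le CE[G_{s+1}-G_s].$$

The increment $G_{s+2}-G_{s+1}$ is symmetric in $I_1,\dots,I_{s+1}$. If $K$ counts how many of these are related to $I_{s+2}$ by $\sim$, then

$$nE\big[\mathbf 1_{I_{s+1}\sim I_{s+2}}(G_{s+2}-G_{s+1})\big]=\frac n{s+1}E\big[K(G_{s+2}-G_{s+1})\big].$$

We have $K\le7+K(K-1)\cdots(K-7)$, and this last product has mean at most $(Ck/n)^8$. The right side is therefore at most

$$\frac{14n}kE[G_{s+2}-G_{s+1}]+C(k/n)^7.$$

Since $(k/n)^7\le1/n$, inequality (20) becomes

$$F(a+1,s)-F(a,s)\le\Lambda\big(F(a,s+3)-F(a,s)\big)+\mathcal R,\tag{21}$$

where $\Lambda=C_1\theta n/k$ for a constant $C_1$, and $\mathcal R=C\theta(v^{-1}+n^{-1})+C\theta^{-3}$.

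**Step 3: trading histories for paths.** Let $k'=\lfloor k/6\rfloor$. Choose $\theta$ so that $\Lambda=k'/\ell\ge1$, which means $\theta\asymp k^2/(\ell n)$. Then (21) reads

$$\Big(1-\frac1\Lambda\Big)F(a,s)+\frac1\Lambda F(a+1,s)\le F(a,s+3)+\frac{\mathcal R}\Lambda.$$

In words, we may give up three histories and receive one path with probability $1/\Lambda$. Doing so $k'$ times, starting from $(0,k)$, gives

$$E\,F(B,k-3k')\le F(0,k)+\ell\mathcal R,$$

where $B$ is binomial with parameters $(k',\ell/k')$. An integer mean of a binomial law is also a median, so $B\ge\ell$ with probability at least $1/2$. By monotonicity of $F$ and (18),

$$F(\ell,0)\le4\eta_0(k,\mathbf r)+C\Big(\frac{k^2}N+\frac{k^2}{n^2}+\frac{\ell^4n^3}{k^6}\Big).$$

The $\ell$ path indices are distinct with probability tending to one. When they are, the observed paths have the conditional law given $\mathbf r$ of the corresponding $Y^j$. Exchangeability and Lemma 2 now yield

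$$\eta_T(\ell)^2\le C\Big(\eta_0(k)+\ell\epsilon_N+\frac{k^2}N+\frac{k^2}{n^2}+\Big(\frac{\ell^{2/3}\sqrt n}k\Big)^6\Big)\longrightarrow0.\qquad∎$$

## 4. Discussion

The limit equation of [14] does not depend on the size of the microcircuits, but the class of initial states for which it is valid does. Our examples do not contradict [14], where chaotic initial conditions are independent by definition. They show how far that hypothesis can be weakened. Neither threshold involves $\beta$, and both examples work for arbitrarily weak local excitation $\bar J>0$.

As an illustration, take $d=2$, $N\beta\ge v$, and $v=N^{1/3}$, the size that minimizes the bound of [14]. The mean-field limit then requires, in the worst case, an initial size of chaos of order $N^{1/3}$. Under (H4), the threshold for $N^a$ independent trajectories is $N^{(1+2a)/3}$, for $0<a<1/6$.

Several cases remain open.

- We do not treat the critical window $k\asymp\ell^{2/3}\sqrt n$, or values of $\ell$ beyond $1/\epsilon_N$.
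- The test in Theorem 2 looks at each trajectory at times $0$ and $t$. The threshold for the states at a single positive time could be lower.
- Theorem 4 relies on nondegenerate noise and on the product form of the interaction. The restriction $d\le3$ enters only through the maximal inequality (14). We do not know the threshold in higher dimensions, although Theorem 2 shows that it is at least $\ell^{2/3}\sqrt{N/v}$.

## References

1. G. Ben Arous and O. Zeitouni, Increasing propagation of chaos for mean field models. *Ann. Inst. H. Poincaré Probab. Statist.* 35 (1999).
2. A. Bovier, D. Ioffe and P. Müller, The hydrodynamic limit for local mean-field dynamics with unbounded spins. arXiv:1805.00641.
3. F. Coppini, H. Dietert and G. Giacomin, A law of large numbers and large deviations for interacting diffusions on Erdős–Rényi graphs. *Stoch. Dyn.* 20 (2020).
4. P. Dionigi and D. Keliger, The effects of initial conditions on the accuracy of mean-field approximations of Markov processes on large random graphs. arXiv:2506.12872.
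5. P.-E. Jabin, D. Poyato and J. Soler, Mean-field limit of non-exchangeable systems. arXiv:2112.15406.
6. M. Kac, Foundations of kinetic theory. *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. III (1956).
7. J. Körner and K. Marton, Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland (1977).
8. D. Lacker, Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. arXiv:2105.02983.
9. D. Lacker, L. C. Yeung and F. Zhou, Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882.
10. R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer (2001).
11. L. Paninski, A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54 (2008).
12. T. Paul, M. Pulvirenti and S. Simonella, On the size of chaos in the mean field dynamics. arXiv:1708.07701.
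13. A.-S. Sznitman, Topics in propagation of chaos. In *Lecture Notes in Mathematics* 1464, Springer (1991).
14. J. Touboul, Spatially extended networks with singular multi-scale connectivity patterns. *J. Stat. Phys.* 156 (2014); arXiv:1309.4655.
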